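# The exact gain of Laplacian regularization in least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Laplacian regularized least squares is usually justified by the claim that its graph penalty shrinks the hypothesis space. We determine, for a fixed distribution, how much this penalty lowers the actual error. With optimal tuning, the leading variance term is unchanged and the squared bias is multiplied by an explicit constant, which does not depend on the number of unlabeled examples. For smooth problems on a manifold this remains true when the graph bandwidth is tuned as well. A second order expansion gives the sign of the gain: for targets in a Sobolev hypothesis space, the penalty helps when it increases the kernel norm and hurts when it decreases it.

**Keywords** semi-supervised learning, graph Laplacian, relative efficiency, isotonic regression

**MSC(2020)** 62G08, 68T05

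## 1 Introduction

The Laplacian regularized least squares algorithm (LapRLS) of Belkin, Niyogi and Sindhwani [2] adds a graph penalty, built from labeled and unlabeled inputs, to regularized least squares (RLS) in a reproducing kernel Hilbert space (RKHS). Since RLS is a special case, optimally tuned LapRLS is never worse. It is much less clear when it is better.

Cao and Chen [4] obtained an error bound for LapRLS from which a positive term is subtracted for every nonconstant regression function. That term comes from a smaller bound on the RKHS norm of the output. Mey, Viering and Loog [11] bounded the reduction of Rademacher complexity by means of the deformed kernel of [17]. They also showed that, for certain classes of finite pseudo-dimension, the sample complexity improves by at most constant and logarithmic factors. The rates proved for related schemes in [3, 16] are also attained by RLS. Niyogi [14] separated semi-supervised from supervised learning in the worst case over a family of manifolds, and the Laplacian penalty without an RKHS term is studied in [5, 7]. These works leave open how the errors of LapRLS and RLS compare on one given problem.

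We therefore ask: *for a fixed distribution, by how much does the graph penalty lower the error itself, and how much of this is due to the unlabeled data?* Write $f$ for the regression function, $S$ for the integral operator of the kernel, and $L$ for the limit Laplacian. Under a lower bound on the RKHS parameter, which cannot be omitted, we prove the following.

- The penalty multiplies the leading squared bias by a number $\tau\in(0,1]$ and leaves the leading variance unchanged. We have $\tau<1$ exactly when $f=Sg$ and $g$ makes an obtuse angle with $Lf$. Then $\tau$ is the squared sine of this angle (Theorem 5.3). No source or capacity condition is assumed.
- The infimum of $\tau$ over all weight functions is given by an isotonic regression (Proposition 5.4).
- For Sobolev kernels, the entire unlabeled sample changes the error by at most the square of the error, up to logarithms (Theorem 5.5).
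- A penalty that shrinks the RKHS norm to first order makes the error strictly larger (Corollary 5.6). This reverses the explanation proposed in [4].
- For smooth problems on a manifold, tuning the bandwidth only replaces $\tau$ by its minimum over bandwidths (Theorem 5.8).

Our approach is to expand the error in the weight of the graph penalty. Liang, Bach, Bouchard and Jordan [10] used this idea for regularizers in smooth parametric models. The exact leading error of RLS itself is known from Li, Gan, Shi and Lin [9]. These are the two closest results that we know. Here the effective dimension diverges, and the added penalty is random, depends on the labeled inputs, and need not commute with $S$. Large values of its weight must also be excluded, which we do by a monotonicity argument.

## 2 The algorithm

Let $\rho$ be a distribution on $X\times\mathbb R$, where the compact set $X\subset\mathbb R^D$ is the support of the marginal $\rho_X$. We observe $l$ pairs $(x_i,y_i)$ from $\rho$ and $u\ge0$ further inputs from $\rho_X$, all independent. Put $n=l+u$.

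Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$, and put $\kappa^2=\sup_xK(x,x)$. Let $W$ be a continuous, symmetric, strictly positive weight function, such as $\exp(-|x-x'|^2/2\sigma^2)$. The graph penalty is
$$\hat Q(h)=\frac1{2n^2}\sum_{i,j=1}^nW(x_i,x_j)\,(h(x_i)-h(x_j))^2,$$
and LapRLS returns
$$f_{z,t}=\arg\min_{h\in\mathcal H_K}\ \frac1l\sum_{i=1}^l(h(x_i)-y_i)^2+t\,\hat Q(h)+\lambda\|h\|_K^2.\tag{2.1}$$
The parameters $t\ge0$ and $\lambda\in(0,1]$ are called $\lambda_1$ and $\lambda_2$ in [4]. RLS is the case $t=0$.

On $L^2=L^2_{\rho_X}$ define
$$Sh=\int K(\cdot,x)h(x)\,d\rho_X(x),\qquad Lh=ph-\int W(\cdot,x)h(x)\,d\rho_X(x),$$
where $p=\int W(\cdot,x)\,d\rho_X(x)$ is the degree function. The form
$$Q(h)=\langle h,Lh\rangle_2=\frac12\iint W(x,x')(h(x)-h(x'))^2\,d\rho_X\,d\rho_X$$
lies between $(\min W)\operatorname{Var}(h)$ and $(\max W)\operatorname{Var}(h)$.

## 3 Problem setting

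Throughout, $\rho$ and $K$ are fixed, and so is $W$ unless stated otherwise. As in [4], we assume that $|y|\le M$ and that the regression function $f=f_\rho$ is not constant. We also assume that $\mathcal H_K$ is dense in $L^2$ and that $v(x)=\operatorname{Var}(y|x)\ge v_0>0$.

The *error* and the *gain* are
$$\mathcal R(t,\lambda)=E\|f_{z,t}-f\|_2^2,\qquad \mathcal G_{l,u}(\lambda)=\mathcal R(0,\lambda)-\inf_{t\ge0}\mathcal R(t,\lambda).$$

We equip $\mathcal H_K$ with the inner product
$$\langle h,h'\rangle_\lambda=\langle h,h'\rangle_2+\lambda\langle h,h'\rangle_K,$$
and denote its reproducing kernel by $k_x$. Unmarked norms, traces and tensor products refer to this inner product. The operator $F=S(S+\lambda)^{-1}$ maps $L^2$ into $\mathcal H_K$ and satisfies
$$Fh=\int h(x)k_x\,d\rho_X(x),\qquad \langle Fh,h'\rangle_\lambda=\langle h,h'\rangle_2,\qquad \|Fh\|\le\|h\|_2.\tag{3.1}$$
Put $f_\lambda=Ff$ and $b=f_\lambda-f$. The squared bias, the variance factor and the regularization error are
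$$B(\lambda)=\|b\|_2^2,\qquad V(\lambda)=\int v(x)\|k_x\|_2^2\,d\rho_X(x),$$
$$\mathcal D(\lambda)=B(\lambda)+\lambda\|f_\lambda\|_K^2=\langle f-f_\lambda,f\rangle_2.$$
Note that $V(\lambda)\ge v_0\operatorname{tr}F^2$ is bounded away from zero. Finally, let
$$N=1+\sup_x\|k_x\|^2,\qquad \delta=\sqrt{\frac{N\log(l/\lambda)}{l}},\qquad r=\delta+\|b\|_2.$$

**Definition 3.1.** A sequence of triples $(l,u,\lambda)$ with $l\to\infty$ is *stable* if $\delta\to0$.

Stability places no condition on $u$, and it is preserved when $\lambda$ is increased. Since $N\le1+\kappa^2/\lambda$, it holds for every kernel if $\lambda\ge(\log l)^2/l$. This covers all parameters for which the bounds of [4] tend to zero.

All asymptotic statements below are made along arbitrary stable sequences, so they are uniform in $u$. We write $Y=O_*(a)$ if $(E\|Y\|^q)^{1/q}=O(a)$ for every finite $q$. Such bounds can be multiplied, by Hölder's inequality.

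Define the following operators on $\mathcal H_K$:
$$\Delta_j=\frac1j\sum_{i\le j}k_{x_i}\otimes k_{x_i}-F,\qquad \Delta=\Delta_l,\qquad G=I+\Delta,$$
$$\hat A=\frac1{2n^2}\sum_{i,j}W(x_i,x_j)(k_{x_i}-k_{x_j})\otimes(k_{x_i}-k_{x_j}),\qquad A=FL.$$
Then $E\Delta=0$ and $E\hat A=(1-1/n)A$. The normal equation of (2.1) is
$$(G+t\hat A)f_{z,t}=\frac1l\sum_{i\le l}y_ik_{x_i}.$$
It gives the error decomposition
$$f_{z,t}-f=e-t\psi_t,\qquad e=b+\eta+\nu,\qquad \psi_t=(G+t\hat A)^{-1}\hat Af_{z,0},\tag{3.2}$$
where $\eta=G^{-1}\xi$, $\nu=G^{-1}\zeta$, and
$$\xi=Fb-\frac1l\sum_{i\le l}b(x_i)k_{x_i},\qquad \zeta=\frac1l\sum_{i\le l}(y_i-f(x_i))k_{x_i}.$$
Here $\eta$ depends only on the inputs, and $\nu$ has mean zero given the inputs.

## 4 Estimate of the sample and manifold errors

We use two known inequalities. First, let $U$ be a U-statistic of order one or two in $j$ independent and identically distributed observations, with a Hilbert space valued kernel $H$. For $q\ge2$,
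$$(E\|U-EU\|^q)^{1/q}\le C_q\Big(\sqrt{E\|H\|^2/j}+\sup\|H\|/j\Big).\tag{4.1}$$
For order one this is Pinelis' form of Rosenthal's inequality [15]. Order two follows by writing $U$ as an average of means over disjoint pairs [8].

Second, let $Z_i$ be independent copies of a centered self-adjoint Hilbert–Schmidt operator, with $\|Z_i\|\le a$ and $EZ_i^2\preceq\Sigma$ for a trace class operator $\Sigma$. By the operator Bernstein inequality [12, 18], with probability at least $1-\epsilon$,
$$\Big\|\frac1j\sum_{i\le j}Z_i\Big\|\le C\Big(\sqrt{\frac{\|\Sigma\|\vartheta}j}+\frac{a\vartheta}j\Big),\qquad \vartheta=\log\frac{2\operatorname{tr}\Sigma}{\epsilon\|\Sigma\|}.\tag{4.2}$$

**Lemma 4.1.** *We have*
$$\Delta,\ \Delta_n,\ \zeta,\ \nu=O_*(\delta),\qquad G^{-1}=O_*(1),\qquad \eta=O_*(\delta r).$$
*Moreover, $\operatorname{Prob}\{\|G^{-1}\|>2\}=O(l^{-q})$ for every $q$.*

*Proof.* Apply (4.2) with $a=N$, $\Sigma=NF$ and $\epsilon=(\lambda/l)^q$. We have $\operatorname{tr}F\le N\le l$ for large $l$, and $\|F\|$ is bounded below. Hence $\|\Delta\|,\|\Delta_n\|\le C_q\delta$ outside an event of probability $2(\lambda/l)^q$.

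On that event we use $\|\Delta_j\|\le N$ and $\|G^{-1}\|\le1+\kappa^2/\lambda$. The latter holds because $\langle Gh,h\rangle_\lambda\ge\lambda\|h\|_K^2$. As $q$ is arbitrary, the claims about operators follow.

Finally, $\|b\|_\infty\le2M\sqrt N$. Thus (4.1) gives $\zeta=O_*(\delta)$ and $\xi=O_*(\delta\|b\|_2+\delta^2)$. □

The next lemma is a version in expectation of the RLS formula of [9]. We include a proof because we assume no eigenvalue decay.

**Lemma 4.2.** *We have $\mathcal R(0,\lambda)=(1+O(\delta))(B(\lambda)+V(\lambda)/l)$ and $E\|\eta\|_2^2=O(\delta^2\mathcal R(0,\lambda))$.*

*Proof.* Since $\nu=\zeta-\Delta\nu$, we have $e=(b+\zeta)+\eta-\Delta\nu$. The first term satisfies $E\|b+\zeta\|_2^2=B+V/l$. From $E\|\xi\|^2\le NB/l$ and Lemma 4.1,
$$E\|\eta\|_2^2\le4\delta^2B+O(l^{-2}).$$

Given the inputs, the covariance of $\nu$ is at most $M^2G^{-1}/l$, because $l^{-1}\sum_{i\le l} k_{x_i}\otimes k_{x_i}\preceq G$. Also
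$$E\operatorname{tr}(\Delta F\Delta)\le l^{-1}E\big(\|k_x\|^2\|k_x\|_2^2\big)\le\delta^2V/v_0.$$
Using $\|h\|_2^2=\langle Fh,h\rangle_\lambda$, we obtain $E\|\Delta\nu\|_2^2\le C\delta^2V/l+O(l^{-2})$. Since $l^{-2}=O(\delta^2V/l)$, the triangle inequality finishes the proof. □

**Lemma 4.3.** *For fixed $W$, we have $\hat A=O_*(1)$. If $h$ is deterministic and $\|h\|=O(1)$, then $(\hat A-A)h=O_*(\delta)$.*

*Proof.* The first claim follows from $0\preceq\hat A\preceq(\max W)(F+\Delta_n)$. Next, $\hat Ah$ is $1-1/n$ times the U-statistic with kernel
$$H(x,x')=\tfrac12W(x,x')(h(x)-h(x'))(k_x-k_{x'}).\tag{4.3}$$
Both $\sup\|H\|$ and $E\|H\|^2$ are $O(N)$, so (4.1) applies. □

## 5 The gain of the graph penalty

### 5.1 Expansion in the graph parameter

In this subsection $W$ may depend on $l$. Put
$$\mu(t)=\langle G(f_{z,0}-f_{z,t}),f_{z,0}\rangle_\lambda.$$

**Lemma 5.1.** *The function $\mu$ is nonnegative and nondecreasing. There is a random variable $Y=O_*(\delta)$, not depending on $t$ or $W$, such that*
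$$M\|f_{z,t}-f\|_2\ge\tfrac12\mu(t)+\mathcal D(\lambda)-Y\qquad\text{for all }t\ge0.$$
*In particular, $\mathcal R(t,\lambda)\to0$ forces $\lambda\to0$.*

*Proof.* The operator $P=G^{-1}\hat A$ is self-adjoint and nonnegative for the inner product $\langle G\cdot,\cdot\rangle_\lambda$. Put
$$h=f_{z,0}-f_{z,t}=tP(I+tP)^{-1}f_{z,0}.$$
The operator $tP(I+tP)^{-1}$ increases with $t$ and lies between $0$ and $I$. This proves the first claim and shows that $\langle Gh,h\rangle_\lambda\le\mu(t)$.

By (4.1), $Gf_{z,0}=Ff+\omega$ with $\omega=O_*(\delta)$. By (3.1) and the Cauchy–Schwarz inequality,
$$\langle h,f\rangle_2=\mu(t)-\langle h,\omega\rangle_\lambda\ge\tfrac12\mu(t)-\tfrac12\|G^{-1}\|\,\|\omega\|^2.$$
The stated inequality now follows from
$$\langle f-f_{z,t},f\rangle_2=\mathcal D(\lambda)-\langle\eta+\nu,f\rangle_2+\langle h,f\rangle_2.$$
The last claim holds because $\mathcal D$ is positive and increasing. □

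**Proposition 5.2.** *Let $\lambda\to0$. Suppose that there are numbers $\beta\ge1$, possibly depending on $l$, and a fixed $\varphi\in L^2$ with $\langle f,\varphi\rangle_2>0$, such that*
$$\hat A=O_*(\beta),\qquad \beta r\to0,\qquad E\|\hat Af_\lambda-F\varphi\|^3\to0.\tag{5.1}$$
*Put $\Gamma=E\langle e,\psi_0\rangle_2$ and $\Gamma_+=\max(\Gamma,0)$. Then*
$$\mathcal G_{l,u}(\lambda)=(1+o(1))\frac{\Gamma_+^2}{\|\varphi\|_2^2},\qquad \Gamma=\langle b,\varphi\rangle_2+o\big(\mathcal R(0,\lambda)^{1/2}\big).\tag{5.2}$$
*For large $l$, we have $\mathcal R(t,\lambda)>\mathcal R(0,\lambda)$ whenever $t>3\Gamma_+/\|\varphi\|_2^2$.*

*Proof.* We have
$$\psi_0-F\varphi=G^{-1}\big[\hat A(\eta+\nu)+(\hat Af_\lambda-F\varphi)-\Delta F\varphi\big].$$
By (5.1) and Hölder's inequality, $E\|\psi_0-F\varphi\|^{5/2}\to0$. Density of $\mathcal H_K$ gives $F\varphi\to\varphi$ in $L^2$, and so $E\|\psi_0-\varphi\|_2^2\to0$. Since $Ee=b+E\eta$, Lemma 4.2 yields the formula for $\Gamma$. In particular, $\Gamma=O(r)$.

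Let $t_0=\sqrt{r/\beta}$, so that $\beta t_0\to0$ and $r/t_0\to0$. The identity
$$\psi_0-\psi_t=t(G+t\hat A)^{-1}\hat A\psi_0$$
and the bound $\|(G+t\hat A)^{-1}\|\le\|G^{-1}\|$ give $(E\|\psi_0-\psi_t\|^2)^{1/2}\le C\beta t$. Hence, uniformly for $0\le t\le t_0$,
$$\begin{aligned}\mathcal R(t,\lambda)-\mathcal R(0,\lambda)&=-2t\Gamma+2tE\langle e,\psi_0-\psi_t\rangle_2+t^2E\|\psi_t\|_2^2\\&=-2t\Gamma+(1+o(1))\|\varphi\|_2^2\,t^2.\end{aligned}\tag{5.3}$$

It remains to exclude $t\ge t_0$. With $\omega$ as in Lemma 5.1,
$$\mu(t_0)/t_0=\langle\psi_{t_0},f\rangle_2+\langle\psi_{t_0},\omega\rangle_\lambda\longrightarrow\langle\varphi,f\rangle_2>0$$
in probability. Since $\delta=o(t_0)$, that lemma gives $\inf_{t\ge t_0}\mathcal R(t,\lambda)\ge ct_0^2$. For large $l$ this exceeds $\mathcal R(0,\lambda)=O(r^2)$. As $\Gamma=o(t_0)$, the remaining claims follow from (5.3). □

For fixed $W$, Lemma 4.3 verifies (5.1) with $\beta=1$ and $\varphi=Lf$, because $Af_\lambda-FLf=FLb\to0$.

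### 5.2 The leading term

For $\varphi\in L^2$ with $\langle f,\varphi\rangle_2>0$, define
$$\tau(\varphi)=\begin{cases}\displaystyle\min_{s\ge0}\frac{\|g+s\varphi\|_2^2}{\|g\|_2^2},&\text{if }f=Sg\text{ for some }g\in L^2,\\[2mm]1,&\text{otherwise.}\end{cases}$$
In the first case $\langle g,f\rangle_2>0$, so $\angle(g,\varphi)<\pi/2+\angle(f,\varphi)$. Thus $\tau(\varphi)\ge\cos^2\angle(f,\varphi)>0$. Since $\|Lf\|_2^2\le(\max W)Q(f)$, we get
$$\tau(Lf)\ge\frac{Q(f)}{(\max W)\|f\|_2^2}.$$
The subtracted term of [4] grows with $Q(f)$, whereas this inequality shows that a large $Q(f)$ limits the actual gain.

To tune both parameters, fix a stable lower limit $\underline\lambda=\underline\lambda(l)\to0$. With $\lambda$ ranging over $[\underline\lambda,1]$, put
$$\mathcal R^{\rm Lap}=\inf_{t,\lambda}\mathcal R(t,\lambda),\qquad \mathcal R^{\rm RLS}=\inf_\lambda\mathcal R(0,\lambda),\qquad \Phi_\tau=\inf_\lambda\{\tau B(\lambda)+V(\lambda)/l\}.$$

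**Theorem 5.3.** *Let $\tau=\tau(Lf)$. Along every stable sequence with $\lambda\to0$,*
$$\inf_{t\ge0}\mathcal R(t,\lambda)\sim\tau B(\lambda)+\frac{V(\lambda)}l.\tag{5.4}$$
*Moreover, $\mathcal R^{\rm Lap}\sim\Phi_\tau$ and $\mathcal R^{\rm RLS}\sim\Phi_1$. In particular, if $V(\lambda)\sim c\lambda^{-\gamma}$ with $c,\gamma>0$ and $\underline\lambda\le l^{-1/2}$, then*
$$\mathcal R^{\rm Lap}/\mathcal R^{\rm RLS}\longrightarrow\tau^{\gamma/(2+\gamma)}\qquad\text{uniformly in }u\ge0.$$

*Proof.* Write $b=-\lambda g_\lambda$, where $g_\lambda=(S+\lambda)^{-1}f$. If $f=Sg$, then $g_\lambda\to g$ in $L^2$.

Otherwise $\|g_\lambda\|_2\to\infty$, while $|\langle g_\lambda,Sh\rangle_2|\le\|f\|_2\|h\|_2$ for every $h$. The range of $S$ is dense, so $b/\|b\|_2\to0$ weakly.

In both cases (5.2) gives
$$\mathcal G_{l,u}(\lambda)=(1-\tau)B(\lambda)+o(\mathcal R(0,\lambda)).$$
Since $\tau>0$, Lemma 4.2 yields (5.4).

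The four infima in the second assertion are positive and tend to zero. By Lemma 5.1 and the monotonicity of $B$, asymptotically minimizing sequences for each of them have $\lambda\to0$. Applying (5.4) and Lemma 4.2 along these sequences proves the assertion.

The last claim is immediate if $\tau=1$. If $\tau<1$, then $B(\lambda)\sim\lambda^2\|g\|_2^2$, and we minimize $\tau\lambda^2\|g\|_2^2+c\lambda^{-\gamma}/l$. The minimizer has order $l^{-1/(2+\gamma)}$, so it is admissible, and the minimum is proportional to $\tau^{\gamma/(2+\gamma)}$. □

Targets with $\tau<1$ exist whenever $S1$ is not constant. Indeed, let $g=1-\epsilon S1$ and $f=Sg$. Since $L1=0$,
$$\langle g,Lf\rangle_2=-\epsilon Q(S1)+O(\epsilon^2),$$
which is negative for small $\epsilon>0$.

We can also optimize the weight function. Let
$$\mathcal C=\{h\in L^2:(h(x)-h(x'))(f(x)-f(x'))\ge0\text{ for almost all }(x,x')\}.$$
This is the closed convex cone of functions ordered in the same way as $f$. The projection $g^\uparrow$ of $g$ onto $\mathcal C$ is the isotonic regression of $g$ with respect to that order.

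**Proposition 5.4.** *If $f=Sg$, then*
$$\inf_W\tau(Lf)=\|g^\uparrow\|_2^2/\|g\|_2^2.$$
*Hence some weight function reduces the leading bias if and only if $g\notin\mathcal C$.*

*Proof.* As $W$ varies, the functions $Lf$ form a convex cone $\mathcal K$. The identity
$$\langle h,Lf\rangle_2=\frac12\iint W(x,x')(h(x)-h(x'))(f(x)-f(x'))\,d\rho_X\,d\rho_X$$
shows that $\mathcal C$ is the polar cone of $-\overline{\mathcal K}$. By Moreau's decomposition [13], the distance from $g$ to a closed convex cone equals the norm of its projection onto the polar cone. □

### 5.3 The second order term and the norm of the output

**Theorem 5.5.** *Along every stable sequence with $\lambda\to0$, the coefficient in (5.2) satisfies $\Gamma=\Gamma_0+O(\delta r^2)$, where*
$$\Gamma_0=\langle Fb,Lf_\lambda\rangle_2+\frac1l\int v(x)\langle Fk_x,Lk_x\rangle_2\,d\rho_X(x).\tag{5.5}$$
*Moreover,*
$$\mathcal G_{l,u}(\lambda)=\mathcal G_{l,0}(\lambda)+O(r^4).\tag{5.6}$$

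*Proof.* Put $a_j=A^jf_\lambda$ for $j=1,2$, and $Z=(\hat A-A)f_\lambda$. Recall that $P=G^{-1}\hat A$. Lemmas 4.1 and 4.3 give
$$\psi_0=P(f_\lambda+\eta+\nu)=a_1+Z-\Delta a_1+P\nu+O_*(\delta r).$$
Here $EZ=-a_1/n$, $E\Delta=0$ and $E(P\nu)=0$. Therefore
$$\psi_0=a_1+O_*(\delta),\qquad E\psi_0=a_1+O(\delta r).\tag{5.7}$$
From $\eta=\xi-\Delta\eta$ and $E\xi=0$ we get $E\eta=O(\delta^2r)$. It follows that
$$E\langle b+\eta,\psi_0\rangle_2=\langle b,a_1\rangle_2+O(\delta r^2),$$
which gives the first term of (5.5).

Conditioning on the inputs,
$$\begin{aligned}E\langle\nu,\psi_0\rangle_2=E\langle\nu,P\nu\rangle_2&=E\langle\zeta,\hat A\zeta\rangle_2+O(\delta^3)\\&=l^{-1}E\big[v(x_1)\langle k_{x_1},\hat Ak_{x_1}\rangle_2\big]+O(\delta^3).\end{aligned}$$
The edges at $x_1$ contribute to $\hat A$ an operator of norm $O(N/n)$. The rest of $\hat A$ is independent of $x_1$ and has mean $(1+O(1/n))A$. Replacing $\hat A$ by $A$ therefore costs $O(N^2/l^2)=O(\delta^4)$. This gives the second term of (5.5).

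For (5.6), Proposition 5.2 allows us to restrict to $t\le Cr$. We have $\psi_t=\psi_0-tP\psi_0+O_*(t^2)$ and $P\psi_0=a_2+O_*(\delta)$. Hence
$$f_{z,t}-f=e-t\psi_0+t^2a_2+O_*(r^3).$$
Squaring and using (5.7), we obtain, uniformly in this range,
$$\mathcal R(t,\lambda)-\mathcal R(0,\lambda)=-2t\Gamma_0+t^2\big(\|a_1\|_2^2+2\langle b,a_2\rangle_2\big)-2t^3\langle a_1,a_2\rangle_2+O(r^4).$$
The polynomial on the right does not involve $u$. □

Suppose, for example, that $\mathcal H_K$ is a Sobolev space $H^m$ on a closed $d$-dimensional manifold, with $m>d/2$ and a density bounded above and below. Then $N\asymp V(\lambda)\asymp\lambda^{-d/(2m)}$. By (5.6), discarding all unlabeled data changes $\inf_t\mathcal R(t,\lambda)$ by $O(\mathcal R(0,\lambda)^2\log^2l)$.

In this example $L$ is also bounded on $\mathcal H_K$ for Gaussian weights, since $W$ and $p$ are smooth. That property is enough to find the sign of the gain.

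**Corollary 5.6.** *Suppose that $L$ maps $\mathcal H_K$ boundedly into itself, and let $\lambda\to0$ along a stable sequence.*

(i) *We have $\mathcal G_{l,u}(\lambda)=O\big((\mathcal D(\lambda)+\delta^2)^2\big)$.*

(ii) *Let $f\in\mathcal H_K$ and $N=o(l\lambda)$, and put $\chi=\langle f,Lf\rangle_K$. If $\chi<0$, then*
$$\mathcal G_{l,u}(\lambda)\sim\lambda^2\chi^2/\|Lf\|_2^2.$$
*If $\chi>0$, then for large $l$ we have $\mathcal R(t,\lambda)>\mathcal R(0,\lambda)$ for every $t>0$ and every $u\ge0$.*

*Proof.* Since $Fb=Ff_\lambda-f_\lambda$, (3.1) gives
$$\langle Fb,Lf_\lambda\rangle_2=-\lambda\langle Ff_\lambda,Lf_\lambda\rangle_K.$$
This is $O(\lambda\|f_\lambda\|_K^2)$. The second term of (5.5) is $O(N/l)$, and (i) follows.

In (ii), both $f_\lambda$ and $Ff_\lambda$ tend to $f$ in $\mathcal H_K$, and $B(\lambda)\le\lambda\|f\|_K^2$. The bounds $N=o(l\lambda)$ and $N=O(1/\lambda)$ imply that eventually $\lambda\ge1/l$ and $N/l=O(l^{-1/2})$. Thus $\delta\log(l/\lambda)\to0$ and $\delta r^2=o(\lambda)$. Hence $\Gamma=-\lambda(\chi+o(1))$, and Proposition 5.2 applies. □

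The number $\chi$ measures the effect of the penalty on the norm. The regularizing function of [4] is $f_{t,\lambda}=(I+tA)^{-1}f_\lambda$, and
$$\frac{\partial}{\partial t}\|f_{t,\lambda}\|_K^2\Big|_{t=0}=-2\langle f_\lambda,FLf_\lambda\rangle_K\longrightarrow-2\chi.$$
So the penalty helps when it increases this norm and hurts when it decreases it.

The condition $N=o(l\lambda)$ holds for every kernel when $\lambda=l^{-\theta}$ with $0<\theta<1/2$. This includes the choice behind the rate of [4] for $f\in\mathcal H_K$.

If $S$ and $L$ commute, then $\chi=Q(S^{-1/2}f)>0$. This happens for a rotation invariant kernel and Gaussian weights on a sphere with uniform measure. There, in the range of (ii), LapRLS is eventually strictly worse than RLS for every nonconstant $f\in\mathcal H_K$.

For rough targets, the two terms of (5.5) compete. In the following case their balance gives an exact form of the principle that jumps should lie in regions of low density.

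**Corollary 5.7.** *Let $X$ be a smooth simple closed curve of length one, with arclength measure and $\|h\|_K^2=\int(h^2+h'^2)$. Let $v$ be constant, and let $f$ be a step function with jumps $J_i$ at finitely many points $\theta_i$. Put*
$$J=\Big(\sum_iJ_i^2\Big)^{1/2},\qquad \bar p=\int p\,d\rho_X,\qquad p_J=J^{-2}\sum_iJ_i^2\,p(\theta_i).$$
*With $\underline\lambda=l^{-3/2}$, we have $\mathcal R^{\rm RLS}\sim\frac12J\sqrt{v/l}$ and, uniformly in $u$,*
$$\mathcal R^{\rm RLS}-\mathcal R^{\rm Lap}=\frac{9vJ^2(\bar p-p_J)_+^2}{256\,\|Lf\|_2^2\;l}+o(1/l).$$

*Proof.* Put $\epsilon=\sqrt{\lambda/(1+\lambda)}$. By Fourier expansion, $(1+\lambda)F$ is convolution with the periodization of $e^{-|x|/\epsilon}/(2\epsilon)$. Let $s_i$ be the signed distance from $\theta_i$, divided by $\epsilon$. Up to uniform errors $O(\lambda)$,
$$b=-\tfrac12\sum_iJ_i\operatorname{sgn}(s_i)e^{-|s_i|},\qquad Fb=-\tfrac14\sum_iJ_is_ie^{-|s_i|}.$$
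Thus $B\sim J^2\epsilon/4$, $V\sim v/(4\epsilon)$ and $N\asymp1/\epsilon$. In particular, $\underline\lambda$ is stable.

At the point $\theta_i+\epsilon s$, the function $Lf_\lambda$ converges boundedly to a constant plus $\frac12p(\theta_i)J_i\operatorname{sgn}(s)(1-e^{-|s|})$. The constant integrates to zero against $se^{-|s|}$. Therefore
$$\langle Fb,Lf_\lambda\rangle_2\sim-\frac{\epsilon J^2p_J}4\int_0^\infty s(e^{-s}-e^{-2s})\,ds=-\frac3{16}\epsilon J^2p_J.$$
The integral part of $L$ contributes only $O(1)$ to $\langle Fk_x,Lk_x\rangle_2$. Hence, uniformly in $x$,
$$\langle Fk_x,Lk_x\rangle_2\sim\frac{p(x)}{8\epsilon}\int_{\mathbb R}(1+|s|)e^{-2|s|}\,ds=\frac{3p(x)}{16\epsilon}.$$

Since $f$ is discontinuous, $\tau=1$. Choose for each algorithm a value of $\lambda$ that is optimal up to $o(1/l)$. By Theorem 5.3, both choices have $\epsilon\sim\sqrt{v/l}/J$. At both of them, Theorem 5.5 gives
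$$\Gamma=\tfrac3{16}J\sqrt{v/l}\,\big(\bar p-p_J+o(1)\big).$$
Up to $o(1/l)$, the difference $\mathcal R^{\rm RLS}-\mathcal R^{\rm Lap}$ lies between the gains at these two values. Now apply (5.2). □

### 5.4 Tuning the bandwidth

We now let the bandwidth vary, down to the scale $n^{-1/d}$ of nearest neighbor distances. Suppose that $X$ is a smooth closed connected $d$-dimensional submanifold and that $\rho_X$ has a smooth positive density $\varrho$. A constant factor in $W$ is absorbed by $t$, so we normalize the Gaussian weights as
$$W_\sigma(x,x')=(1+\sigma^{-d-2})\exp(-|x-x'|^2/2\sigma^2).$$
Let $\varphi_\sigma$ be the corresponding function $Lf$. For $f\in C^3$, the standard expansion of the Gaussian integral operator [1, 6] gives the uniform limit
$$\varphi_0:=\lim_{\sigma\to0}\varphi_\sigma=-\tfrac12(2\pi)^{d/2}\varrho^{-1}\operatorname{div}(\varrho^2\nabla f).$$
Also $\varphi_\infty:=\lim_{\sigma\to\infty}\varphi_\sigma=f-\int f\,d\rho_X$. Thus $\sigma\mapsto\varphi_\sigma$ is continuous from $[0,\infty]$ to $L^2$, and $\langle f,\varphi_\sigma\rangle_2>0$ throughout. Consequently
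$$\tau_*=\min_{0\le\sigma\le\infty}\tau(\varphi_\sigma)>0.$$

**Theorem 5.8.** *Let $\mathcal H_K=H^m(X)$ with an equivalent norm, where $m>2+3d/2$. Let $f\in\mathcal H_K$ and $\underline\lambda=1/l$. Then, uniformly in $u\ge0$,*
$$\inf_{\sigma\ge n^{-1/d}}\mathcal R^{\rm Lap}\sim\Phi_{\tau_*}.$$

*Proof.* Sobolev embedding gives $f\in C^3$. The Gagliardo–Nirenberg inequality gives
$$\|h\|_{C^j}^2\le C\lambda^{-(d+2j)/(2m)}\|h\|^2,\qquad j=0,1.$$
With $\beta=\lambda^{-(d+2)/(2m)}$, it follows that
$$N\le C\lambda^{-d/(2m)},\qquad \|k_x-k_{x'}\|^2\le C\beta|x-x'|^2.$$
In particular, $\underline\lambda$ is stable.

Consider a sequence with $1/l\le\lambda\to0$ and $n^{-1/d}\le\sigma\to\bar\sigma\in[0,\infty]$. We verify (5.1) with $\varphi=\varphi_{\bar\sigma}$. By (3.1), $\|f_\lambda-f\|\le\sqrt\lambda\|f\|_K$. The assumption on $m$ gives
$$\beta\sqrt\lambda\to0,\qquad \beta^2\delta^2\le Cl^{(3d+4)/(2m)-1}\log l\to0.$$
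Hence $\beta r\to0$.

The function $w(x,x')=W_\sigma(x,x')|x-x'|^2$ satisfies
$$\sup_x\int w(x,x')\,d\rho_X(x')\le C,\qquad \sup w\le C(1+\sigma^{-d})\le Cn.$$
Thus $Ew^2\le Cn$, and (4.1) gives $n^{-2}\sum_{i,j}w(x_i,x_j)=O_*(1)$. Therefore
$$\hat A=O_*(\beta),\qquad \hat A(f_\lambda-f)=O_*(\beta\sqrt\lambda).$$

Let $Z=\hat Af-E\hat Af$. The kernel (4.3) with $h=f$ satisfies $\|H\|\le C\sqrt\beta\,w$, so $Z=O_*(\sqrt\beta)$ by (4.1). The variance formula for U-statistics gives
$$E\|Z\|^2\le C\big(n^{-1}E\|E[H\mid x]\|^2+n^{-2}E\|H\|^2\big)\le C\beta/n.$$
By Hölder's inequality,
$$E\|Z\|^3\le(E\|Z\|^2)^{3/4}(E\|Z\|^6)^{1/4}\le C(\beta^2/n)^{3/4}\to0.$$
Since $E\hat Af=(1-1/n)F\varphi_\sigma$, condition (5.1) holds. The proof of Theorem 5.3 now gives (5.4) with $\tau=\tau(\varphi_{\bar\sigma})$.

By Lemma 5.1, any asymptotically minimizing choice of $(t,\lambda,\sigma)$ has $\lambda\to0$. Passing to subsequences along which $\sigma$ converges proves the lower bound. For the upper bound, let $\sigma$ tend to a minimizer of $\tau(\varphi_\sigma)$, and take $\lambda$ asymptotically optimal for $\Phi_{\tau_*}$. □

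Thus, for these smooth problems, a graph built on the labeled inputs alone is asymptotically as good as a graph built on any larger sample.

Finally, some lower bound on $\lambda$ is necessary in Theorem 5.3.

**Example 5.9.** Let $X$ consist of the points $x_\pm=(\pm1,0)$ and the segment $T=\{0\}\times[0,1]$. Give each of the three parts mass $1/3$, spread uniformly on $T$. Take Gaussian weights and
$$\|h\|_K^2=h(x_+)^2+h(x_-)^2+\int_T(h^2+h'^2).$$
Let $f(x_\pm)=\pm1$ and $f=0$ on $T$, and let the noise be an independent random sign. Then $Sf=f/3$, $\tau=1$ and $V(\lambda)\asymp\lambda^{-1/2}$. Over any stable range, the error is therefore at least of order $l^{-4/5}$. Nevertheless, for every $l$ there are $t,\lambda,u$ with $\mathcal R(t,\lambda)\le C/l$.

*Proof.* Truncation at $\pm M$ increases no term of (2.1), so $|f_{z,t}|\le M$. The labeled sample contains both $x_\pm$ except with exponentially small probability. Fix such a sample, let $\bar y_\pm$ be the mean labels at $x_\pm$, and put
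$$h_*=\tfrac12(\bar y_++\bar y_-)+\tfrac12(\bar y_+-\bar y_-)f.$$
By symmetry, $Lh_*=0$ on $T$.

As $u\to\infty$, the output converges to the minimizer $h$ of (2.1) with $Q$ in place of $\hat Q$. We can modify $h_*$ to interpolate the labels on $T$ at arbitrarily small cost in $L^2$. Comparing with such modifications gives
$$\limsup_{\lambda\to0}\Big\{\frac1l\sum_\pm(h(x_\pm)-\bar y_\pm)^2+tQ(h)\Big\}\le tQ(h_*).$$
Now let $t\to0$. In this iterated limit, $h(x_\pm)\to\bar y_\pm$ and $\limsup Q(h)\le Q(h_*)$. Since $Lh_*$ vanishes on $T$,
$$Q(h-h_*)=Q(h)-Q(h_*)-2\langle Lh_*,h-h_*\rangle_2\to0.$$
Together with the convergence at $x_\pm$, this gives $h\to h_*$ in $L^2$. The expectation of $\|h_*-f\|_2^2$ over these samples is $O(1/l)$, and bounded convergence completes the proof. □

Our results concern deterministic parameters and a fixed distribution as $l\to\infty$. They do not cover the experiments with very few labels reported in [2]. We also do not claim that the smoothness condition in Theorem 5.8 is optimal. Example 5.9 shows that unlabeled data can improve the rate below the stable range, and it remains open to characterize the distributions for which this happens.
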